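# A short proof that adaptive strategies do not improve the error exponents of classical-quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive strategies choose each input of an unknown channel in the light of its earlier outputs. By a theorem of Salek, Hayashi and Winter, this freedom improves neither the Chernoff nor the Hoeffding exponent for a pair of classical-quantum channels. We give a short proof in their setting: arbitrary measurable input alphabet, separable Hilbert spaces, quantum memory and discrete classical feed-forward. (1) The converse follows from data processing for a single Petz quasi-entropy, one scalar inequality, and induction on the number of channel uses. It needs no reduction to classical channels and no large deviation theorem. (2) The argument gives an explicit error bound for every number of uses, independent of dimensions and alphabet size. (3) The Hoeffding formula is obtained at every rate except one threshold rate, where it can fail and where we show that both exponents are infinite.

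## I. Introduction

Binary hypothesis testing is the simplest setting in which to ask whether an experimenter gains by adapting an experiment to its outcomes. There are two kinds of error, and with many samples both can decay exponentially. The symmetric problem asks for the best exponent of their weighted sum. The asymmetric problem asks for the best exponent of one when that of the other is prescribed.

For probability distributions, these problems were solved by Chernoff [1] and Hoeffding [2]. For quantum states, Audenaert *et al.* [3] proved the direct part of the Chernoff bound. Nussbaum and Szkoła [4] proved the converse by associating two classical distributions to the states. Hayashi [5] and Nagaoka [6] then obtained the quantum Hoeffding bound.

For classical channels, Hayashi [7] showed under regularity assumptions that repeating one input is asymptotically optimal. Wilde, Berta, Hirche and Kaur [8] introduced amortized channel divergences, which measure how much one use of a channel can increase a divergence. They settled Stein's lemma for classical-quantum (cq-)channels, but their Chernoff and Hoeffding bounds do not match in general.

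Salek, Hayashi and Winter [9] determined both exponents for cq-channels, and theirs is the only proof known to us. They first dilate the strategy to a nested sequence of projective measurements. They then compare it with an adaptive test between the classical Nussbaum–Szkoła channels. Finally they invoke [7], whose proof uses a tilted channel and both the weak and the strong converse of the adaptive Stein lemma.

In this paper we replace all of these steps by a direct induction. We use the quasi-entropy [10] of the function
$$m(u,v)=(u^{-\epsilon}+v^{-\epsilon})^{-1/\epsilon}$$
for small $\epsilon>0$. This quantity has three properties:

1. It is a lower bound on the testing error.
2. The tester's operations cannot decrease it.
3. One channel use retains at least a fixed fraction of it, and this fraction tends to the single-letter Chernoff coefficient as $\epsilon\to0$.

Following a divergence through a protocol is the amortization method of [8]. The case $\epsilon=1$ is, up to a factor, the harmonic mean that Cheng and Liu [11] use to characterize the error of state discrimination. Power means have also been used to bound the classical Bayes error [12]. What we add is the use of small $\epsilon$ together with the third property, which makes amortization tight.

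Section II defines the problem and states the results. Section III records the consequences for quantum inputs, and Section IV concludes. Appendix A recalls two standard facts about pairs of states. Appendix B proves the converse, and Appendix C deduces the theorem.

## II. Discrimination of two cq-channels

Let $\mathcal N:x\mapsto\rho_x$ and $\overline{\mathcal N}:x\mapsto\sigma_x$ be measurable maps from a measurable space $\mathcal X$ to the density operators on a Hilbert space. All Hilbert spaces are separable, and nothing is assumed about supports. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

### A. Adaptive strategies and error exponents

An *instrument* is a countable family $\{\Gamma_k\}$ of completely positive maps whose sum preserves the trace.

An adaptive strategy has $n$ rounds and keeps a quantum memory, which is initially trivial. In each round it draws an input $x$, applies an instrument to the memory together with the channel output, and records $x$ and the outcome $k$. At the end it measures the memory with a test $(T,I-T)$, where $T$ accepts $\mathcal N$. The input distributions, the instruments and the test may depend measurably on everything recorded so far, including the current input.

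We call this class $\mathbb A$. The subclass $\mathbb P$ sends one letter $n$ times and measures the outputs jointly. These are the classes $\underline{\mathbb A}^{c,0}$ and $\underline{\mathbb P}^{0}$ of [9].

Let $\alpha_n$ and $\beta_n$ be the probabilities of a wrong decision under $\mathcal N$ and $\overline{\mathcal N}$, respectively. For $\mathbb S\in\{\mathbb A,\mathbb P\}$, define
$$C^{\mathbb S}(a,b)=\sup\ \liminf_{n\to\infty}-\tfrac1n\log\left(2^{an}\alpha_n+2^{bn}\beta_n\right),$$
$$B_e^{\mathbb S}(r)=\sup\Big\{\liminf_{n\to\infty}-\tfrac1n\log\alpha_n\ :\ \liminf_{n\to\infty}-\tfrac1n\log\beta_n\ge r\Big\}.$$
Both suprema run over sequences of strategies in $\mathbb S$, one for each $n$.

### B. Main results

Put $Q_s(x)=\operatorname{Tr}\rho_x^s\sigma_x^{1-s}$. The Rényi divergence $D_s(\rho_x\|\sigma_x)=\frac1{s-1}\log Q_s(x)$ is non-negative and increases to the relative entropy $D(\rho_x\|\sigma_x)$ as $s\uparrow1$. We set $D(\mathcal N\|\overline{\mathcal N})=\sup_xD(\rho_x\|\sigma_x)$. For real $a,b,r$, let
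$$C(a,b)=\sup_{x}\sup_{0<s<1}\big\{-\log Q_s(x)-sa-(1-s)b\big\},\tag{1}$$
$$B(r)=\sup_{x}\sup_{0<s<1}\frac{-\log Q_s(x)-(1-s)r}{s}.\tag{2}$$
The value $+\infty$ is allowed. Including $s=0,1$ as limits changes neither supremum.

The function $B$ is convex and non-increasing, and it is infinite for $r<0$. Hence it can jump only at
$$r_0=\inf\{r:B(r)<\infty\}\in[0,\infty].$$
We write $B(r-)$ for its limit from the left. From (2), $B(0)=D(\overline{\mathcal N}\|\mathcal N)$, and $B(r)=0$ for $r\ge D(\mathcal N\|\overline{\mathcal N})$. In particular, $r_0=0$ whenever $D(\overline{\mathcal N}\|\mathcal N)$ is finite.

**Theorem 1** (Generalized Chernoff and Hoeffding bounds, cf. [9, Thm. 2]). *For any two cq-channels as above, the following hold.*

*(i) For all real $a,b$,*
$$C^{\mathbb A}(a,b)=C^{\mathbb P}(a,b)=C(a,b).$$

*(ii) For all $r\ge0$,*
$$B_e^{\mathbb A}(r)=B_e^{\mathbb P}(r)=B(r-).$$
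*This value is $B(r)$ for $r\ne r_0$, and $+\infty$ for $r=r_0$.*

*(iii) The equation $B(r)-r=a-b$ has a solution $r_{a,b}$ exactly when $r_0<\infty$ and $a-b\le B(r_0)-r_0$. In that case*
$$C(a,b)=r_{a,b}-b=B(r_{a,b})-a.$$
*If $r_0=0$, a solution in $[0,D(\mathcal N\|\overline{\mathcal N})]$ exists whenever $-D(\mathcal N\|\overline{\mathcal N})\le a-b\le D(\overline{\mathcal N}\|\mathcal N)$.*

**Remark 2.** The statement in [9] does not single out $r_0$, but the qualifications in (ii) and (iii) are necessary. Always accepting $\mathcal N$ gives $B_e^{\mathbb P}(0)=\infty$, even when $B(0)$ is finite.

For an example with $r_0>0$, let the channels have constant pure outputs $\psi$ and $\varphi$ with $|\langle\psi|\varphi\rangle|^2=1/2$. Then $B(r)=\infty$ for $r<1$ and $B(r)=1$ for $r\ge1$, so no $r_{a,b}$ exists when $a>b$. The test $|\psi\rangle\langle\psi|^{\otimes n}$ has $\alpha_n=0$ and $\beta_n=2^{-n}$, so $B_e^{\mathbb P}(1)=\infty$.

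Thus Theorem 1 gives the statement of [9] wherever that statement is true, and the equality of adaptive and non-adaptive exponents has no exception. $\square$

The theorem is proved in Appendix C. Its substance is the following bound, proved in Appendix B.

**Proposition 3.** *Let $a,b$ be real, let $0<\eta\le\frac12$, and put*
$$\kappa=\max\big\{0,\ 2^{-C(a,b)}-2\eta(2^a+2^b)\big\}.$$
*Every strategy in $\mathbb A$ with $n$ channel uses satisfies*
$$2^{an}\alpha_n+2^{bn}\beta_n\ \ge\ 2^{-1/\eta^3}\kappa^n.\tag{3}$$

The key point is the choice of $m$. The function $u^sv^{1-s}$ is multiplicative, but it lies above $\min\{u,v\}$, so its quasi-entropy does not bound the error from below. The function $m$ lies below the minimum. Yet near any point $(u,v)$ it behaves like a constant times $u^sv^{1-s}$, with an order $s$ that varies slowly with $u/v$. Since (1) is optimized over $s$, it does not matter which order occurs.

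**Remark 4.** The direct argument also avoids two technical points in the reduction to classical channels. First, [7, Thm. 2] assumes uniform bounds on the relative entropies and on the second derivatives of $\log Q_s(x)$. Second, the classical strategy in [9, App. C] is built from weights such as $|\langle u|\Pi_k|v\rangle|^2/|\langle u|v\rangle|^2$, for a projective measurement $\{\Pi_k\}$. These need not sum to one over $k$: for $u=v=|+\rangle$ and the computational basis, the sum is $1/2$. Treating them as conditional probabilities therefore needs a further argument. $\square$

## III. Consequences for channels with quantum inputs

Since $\mathcal X$ is arbitrary, the applications in [9] follow by the reductions given there.

**Corollary 5.** *Theorem 1 and Proposition 3 apply to the following problems.*

*(a) Discriminating two quantum channels $\mathcal M,\overline{\mathcal M}$ with discrete classical feed-forward and no quantum memory at the input. Here $x$ ranges over input states, $\rho_x=\mathcal M(x)$ and $\sigma_x=\overline{\mathcal M}(x)$.*

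*(b) The discrimination power of one channel $\mathcal M_o$, under the same restrictions. Here $x=(\rho,\sigma)$ ranges over pairs of input states, $\rho_x=\mathcal M_o(\rho)$ and $\sigma_x=\mathcal M_o(\sigma)$.*

*(c) Discriminating $\xi\mapsto\sum_x\langle x|\xi|x\rangle\rho_x$ from $\xi\mapsto\sum_x\langle x|\xi|x\rangle\sigma_x$, for a common countable orthonormal basis, with entangled inputs and quantum feed-forward allowed.*

*Proof.* In (a) and (b), the strategies are by definition those of Section II A for the stated alphabet. In (c), both channels begin with the same measurement. Regard it as part of the tester's preceding operation, which becomes an instrument whose outcome is the next input. The initial memory state, conditioned on the first input, can be prepared by the first instrument. Conversely, the inputs $|x\rangle$ realize every strategy in $\mathbb P$. $\blacksquare$

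## IV. Conclusion

For cq-channels, amortizing one quasi-entropy gives the exact Chernoff and Hoeffding exponents, with no regularity assumptions. The proof does not use the converse for states or for classical channels, and it contains both as special cases.

When $C(a,b)$ is finite, taking $\eta=n^{-1/4}$ in (3) and combining it with the direct part shows that the optimal adaptive weighted error is $2^{-nC(a,b)-O(n^{3/4})}$. We have not tried to optimize this remainder.

## Appendix A: Two standard tools

Throughout, $U$ and $V$ are positive trace-class operators. Neither of the following facts concerns adaptive strategies. The first is used only for the direct part, as in [9].

**Lemma 6** (Audenaert *et al.* [3]; Ogata [13] in infinite dimension). *For $0<s<1$,*
$$\min_{0\le T\le I}\big\{\operatorname{Tr}U(I-T)+\operatorname{Tr}VT\big\}\le\operatorname{Tr}U^sV^{1-s}.$$

Fix $0<\epsilon<1$. Let $m(u,v)=(u^{-\epsilon}+v^{-\epsilon})^{-1/\epsilon}$, with $m(u,v)=0$ if $uv=0$. Then $0\le m(u,v)\le\min\{u,v\}$. Write $U=\sum_iu_i|e_i\rangle\langle e_i|$ and $V=\sum_jv_j|f_j\rangle\langle f_j|$ in complete orthonormal eigenbases, and define
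$$\Phi(U,V)=\sum_{i,j}m(u_i,v_j)\,|\langle e_i|f_j\rangle|^2.\tag{4}$$
The sum is at most $\operatorname{Tr}U$ and does not depend on the choice of eigenbases.

**Lemma 7** (Petz [10]; see [14, Thm. 4.1(iv)]). *For every instrument $\{\Gamma_k\}$,*
$$\Phi(U,V)\le\sum_k\Phi\big(\Gamma_k(U),\Gamma_k(V)\big).$$

This is the usual data processing inequality for the quasi-entropy of a power mean, whose operator monotonicity is well known [15]. For completeness we recall the standard variational proof [14, 16].

*Proof.* We have $m(u,v)=v\,g(u/v)$ with $g(z)=(1+z^{-\epsilon})^{-1/\epsilon}$. If $\arg z\in(0,\pi)$, then $\arg(1+z^{-\epsilon})\in(-\epsilon\pi,0)$, and so $\arg g(z)\in(0,\pi)$. Moreover, $g$ is positive and bounded on $(0,\infty)$, with $g(0+)=0$. Löwner's representation [17, Ch. V] therefore gives
$$g(t)=\int_{(0,\infty)}\frac{\lambda t}{\lambda+t}\,d\mu(\lambda)$$
for a positive measure $\mu$. Hence $\Phi(U,V)=\int H(U,\lambda V)\,d\mu(\lambda)$, where $H$ is defined by (4) with $uv/(u+v)$ in place of $m$.

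Next, with $Z$ ranging over bounded operators,
$$H(U,V)=\inf_Z\big\{\operatorname{Tr}U(I-Z)(I-Z)^\dagger+\operatorname{Tr}VZ^\dagger Z\big\}.$$
Indeed, with $z_{ij}=\langle e_i|Z|f_j\rangle$, the expression in braces is $\sum_{ij}\big(u_i|\langle e_i|f_j\rangle-z_{ij}|^2+v_j|z_{ij}|^2\big)$. Its termwise minimum is $H(U,V)$. This value is approached by optimizing finitely many $z_{ij}$ and setting the rest to zero.

Let $\Lambda$ be a channel. Its adjoint is unital and satisfies $\Lambda^\dagger(Y)^\dagger\Lambda^\dagger(Y)\le\Lambda^\dagger(Y^\dagger Y)$. Substituting $\Lambda^\dagger(Z)$ in the infimum gives $H(U,V)\le H(\Lambda(U),\Lambda(V))$, and the same inequality for $\Phi$ follows by integration. Finally, take $\Lambda=\bigoplus_k\Gamma_k$ and note that (4) is additive over direct sums. $\blacksquare$

## Appendix B: Auxiliary results and proof of Proposition 3

Fix $a,b,\eta,\kappa$ as in Proposition 3, and set $\epsilon=\eta^3$.

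**Lemma 8.** *For all $u,v>0$ there is an $s\in(0,1)$ such that, for all $p,q\ge0$,*
$$m(up,vq)\ \ge\ m(u,v)\big[p^sq^{1-s}-2\eta(p+q)\big].$$

*Proof.* Put
$$w=\frac{u^{-\epsilon}}{u^{-\epsilon}+v^{-\epsilon}},\qquad s=\eta+(1-2\eta)w.$$
Then $\eta\le s\le1-\eta$ and $s\ge(1-\eta)w$.

The claim is trivial if $pq=0$. Both sides are homogeneous in $(p,q)$, and exchanging $(u,p)$ with $(v,q)$ turns $s$ into $1-s$. We may therefore assume $q=1$ and $p=e^{-L}$ with $L\ge0$. It suffices to show that $p^s\le M+2\eta$, where
$$M=\frac{m(up,v)}{m(u,v)}=\big(1+w(e^{\epsilon L}-1)\big)^{-1/\epsilon}.$$

If $L\ge\eta^{-2}$, then $p^s\le e^{-1/\eta}\le\eta$.

Otherwise $\epsilon L\le\eta$. Put $\theta=(1-\eta)^2$. Using $\ln(1+y)\le y$, and $e^y-1\le y/(1-y)$ for $0\le y<1$, we obtain
$$-\ln M\le\frac{w(e^{\epsilon L}-1)}{\epsilon}\le\frac{wL}{1-\eta}\le\frac{sL}{\theta}.$$
Hence $p^s\le M^\theta\le\theta M+1-\theta\le M+2\eta$. $\blacksquare$

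**Lemma 9** (One channel use). *For all $U,V$ and every $x\in\mathcal X$,*
$$\Phi(U\otimes2^a\rho_x,\ V\otimes2^b\sigma_x)\ \ge\ \kappa\,\Phi(U,V).$$

*Proof.* Let $p_k$ and $q_l$ be the eigenvalues of $2^a\rho_x$ and $2^b\sigma_x$. Let $d_{kl}$ be the squared overlaps of the two eigenbases, so that every row and column of $(d_{kl})$ sums to one. In product eigenbases, the left-hand side equals
$$\sum_{i,j}|\langle e_i|f_j\rangle|^2\sum_{k,l}d_{kl}\,m(u_ip_k,v_jq_l).$$
Terms with $u_iv_j=0$ vanish here and in $\Phi(U,V)$. For any other pair $(i,j)$, take the $s$ that Lemma 8 assigns to $(u_i,v_j)$. The inner sum is then at least
$$m(u_i,v_j)\big[2^{sa+(1-s)b}Q_s(x)-2\eta(2^a+2^b)\big].$$
By (1), $2^{sa+(1-s)b}Q_s(x)\ge2^{-C(a,b)}$ for every $s$ and $x$. The inner sum is also non-negative, so it is at least $\kappa\,m(u_i,v_j)$. Summing over $i,j$ proves the lemma. $\blacksquare$

*Proof of Proposition 3.* Allow strategies to start with a non-trivial memory. Let $\alpha_n(U)$ be the error probability under $\mathcal N$ with initial memory $U$, and $\beta_n(V)$ the error probability under $\overline{\mathcal N}$ with initial memory $V$. Extend both linearly to unnormalized operators. We show by induction on $n$ that, for all strategies and all $U,V$,
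$$2^{an}\alpha_n(U)+2^{bn}\beta_n(V)\ \ge\ \kappa^n\,\Phi(U,V),\tag{5}$$
where $\kappa^0=1$.

For $n=0$, the strategy is a test $(T,I-T)$, which is an instrument with one-dimensional outputs. Lemma 7 and $m\le\min$ give
$$\begin{aligned}\Phi(U,V)&\le m\big(\operatorname{Tr}U(I-T),\operatorname{Tr}V(I-T)\big)+m\big(\operatorname{Tr}UT,\operatorname{Tr}VT\big)\\&\le\operatorname{Tr}U(I-T)+\operatorname{Tr}VT.\end{aligned}$$

For $n\ge1$, the first input $x$ has the same distribution under both hypotheses. The left-hand side of (5) is thus an average over $x$, and it suffices to treat a fixed $x$. Let $\{\Gamma_k\}$ be the first instrument, and put
$$U_k=\Gamma_k(U\otimes2^a\rho_x),\qquad V_k=\Gamma_k(V\otimes2^b\sigma_x).$$
After outcome $k$, the remaining strategy has $n-1$ rounds. Call its error functionals $\alpha^{(k)}_{n-1}$ and $\beta^{(k)}_{n-1}$. The induction hypothesis, Lemma 7 and Lemma 9 give, in this order,
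$$\begin{aligned}
2^{an}\alpha_n(U)+2^{bn}\beta_n(V)
&=\sum_k\Big[2^{a(n-1)}\alpha^{(k)}_{n-1}(U_k)+2^{b(n-1)}\beta^{(k)}_{n-1}(V_k)\Big]\\
&\ge\kappa^{n-1}\sum_k\Phi(U_k,V_k)\\
&\ge\kappa^{n-1}\,\Phi(U\otimes2^a\rho_x,\ V\otimes2^b\sigma_x)\\
&\ge\kappa^n\,\Phi(U,V).
\end{aligned}$$
This proves (5). For a trivial initial memory, $U=V=1$ and $\Phi(1,1)=2^{-1/\epsilon}$, which gives (3). $\blacksquare$

## Appendix C: Proof of Theorem 1

*Part (i).* In (3), let $n\to\infty$ and then $\eta\to0$. This gives $C^{\mathbb A}(a,b)\le C(a,b)$.

For the direct part, choose pairs $(x_n,s_n)$ for which the values $c_n$ of the expression in (1) tend to $C(a,b)$. Apply Lemma 6 with order $s_n$ to $(2^a\rho_{x_n})^{\otimes n}$ and $(2^b\sigma_{x_n})^{\otimes n}$. This yields strategies in $\mathbb P$ with
$$2^{an}\alpha_n+2^{bn}\beta_n\le2^{-nc_n}.$$
Since $\mathbb P\subset\mathbb A$, part (i) follows, and the supremum defining $C^{\mathbb S}(a,b)$ is attained in both classes.

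*Part (ii).* Definitions (1) and (2) show that, for real $t,r,\delta$,
$$C(t,r)>0\iff t<B(r),\qquad C(t-\delta,r-\delta)=C(t,r)+\delta.\tag{6}$$
Consequently,
$$C(t,r)\ge0\iff t-\delta<B(r-\delta)\ \text{ for all }\delta>0\iff t\le B(r-).\tag{7}$$

A sequence of strategies has exponent at least $t$ for $\alpha_n$ and at least $r$ for $\beta_n$ exactly when
$$\liminf_{n\to\infty}-\tfrac1n\log\left(2^{tn}\alpha_n+2^{rn}\beta_n\right)\ge0.$$
By (i) and attainment, such a sequence exists in either class exactly when $C(t,r)\ge0$. So (7) gives $B_e^{\mathbb S}(r)=B(r-)$.

The function $B$ is infinite on $(-\infty,r_0)$. On $(r_0,\infty)$ it is finite and convex, hence continuous. This identifies $B(r-)$ as stated.

*Part (iii).* If $B(r)$ is finite, then (6) gives $C(B(r),r)\le0$ and (7) gives $C(B(r),r)\ge0$. Suppose that $B(r)-r=a-b$, and put $\delta=r-b=B(r)-a$. By (6),
$$C(a,b)=C\big(B(r)-\delta,\ r-\delta\big)=\delta,$$
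which is the claimed identity.

It remains to decide when a solution exists. Any solution satisfies $r\ge r_0$, so assume $r_0<\infty$. As a supremum of affine functions, $B$ is lower semicontinuous. Being non-increasing, it is therefore right-continuous at $r_0$. Thus $B(r)-r$ decreases strictly and continuously on $[r_0,\infty)$, from the possibly infinite value $B(r_0)-r_0$ to $-\infty$. This proves the criterion. The last assertion follows from $B(0)=D(\overline{\mathcal N}\|\mathcal N)$ and from $B(r)=0$ for $r\ge D(\mathcal N\|\overline{\mathcal N})$. $\blacksquare$
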